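# How much separation does the sparse-group Beurling-Lasso need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse-group Beurling-Lasso of Poon and Golbabaee recovers spikes shared by $v$ voxels when a certain precertificate is nondegenerate. We determine the separation that this requires for nonnegative mixtures of normalised decaying exponentials observed in $L^2(0,\infty)$, at small noise and in the worst case over the weights. With suitable tuning, a constant ratio between decay rates suffices to recover the number of spikes. Nondegeneracy, and recovery of the zero pattern of the weights, require a ratio of order $\sqrt v$. This order is attained, and no other variation norm improves on it, even one chosen with knowledge of the signal. For weights of bounded dynamic range, the sparse-group threshold is of order $v^{1/3}$. The best variation norm then has a threshold of order $\log v/\log\log v$, attained by an $\ell_1+\ell_p$ norm.

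## 1 Introduction

In multicompartment relaxometry, each of $v$ voxels records a mixture of the same few decaying exponentials. The data take the form

$$X=\sum_{s=1}^k\varphi(\theta_s)C_s^\top+W,\qquad C_s\in\mathbb R^v_+,$$

where $\theta_s$ encodes a decay rate and $W$ is noise. One would like to find the compartments $\theta_s$, and also the voxels in which each is present.

Poon and Golbabaee [1] address both tasks by combining the Beurling-Lasso [3, 4] with the sparse-group norm [12]. They prove that exactly $k$ spikes are returned at small noise if a rank condition holds and their vanishing derivatives precertificate is nondegenerate. They leave open when it is nondegenerate, and expect separation conditions like those of the scalar theory. They also point out that the norm on $\mathbb R^v$ is a matter of choice.

We study both questions for normalised exponentials observed at all positive times. The conclusion that $k$ spikes are returned holds at a separation independent of $v$. The nondegeneracy hypothesis does not: however the norm is tuned, the worst-case ratio between decay rates must grow as a power of $v$. The same is true of recovering the zero pattern. We then determine, up to a factor $\log v/\log\log v$ in general and up to constants in several regimes, how much any other norm can gain.

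### 1.1 Examples

Two effects drive the lower bounds. Lemma 5 makes them precise.

**Leakage.** Suppose that one compartment occupies a single voxel and a second occupies other voxels. Shrinkage leaves a residual in the first voxel, and this residual correlates with the second compartment. To keep the second compartment out of that voxel, the norm must dominate a multiple of $\ell_1$.

**Splitting.** Suppose that one compartment occupies two regions and a second occupies only one of them. The two regions then favour slightly different positions for the first compartment. To keep it in one piece, the norm must be sufficiently convex.

A norm cannot be both close to $\ell_1$ and uniformly convex in high dimension. The correlation between compartments must therefore decrease as $v$ grows.

## 2 Separation thresholds

Let $v\ge2$ and $\mathcal H=L^2(0,\infty)$. For $\theta\in\mathbb R$, let $\varphi(\theta)$ be the function $x\mapsto\sqrt2\,e^{\theta}\exp(-e^{2\theta}x)$. It has unit norm and decay rate $e^{2\theta}$, and

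$$\langle\varphi(\theta),\varphi(\theta')\rangle=K(\theta-\theta'),\qquad K=\operatorname{sech}.$$

Write $\Phi\mathbf m=\int\varphi\,\mathrm d\mathbf m\in\mathcal H^v$. Given a norm $N$ on $\mathbb R^v$, let $|\mathbf m|_N$ be the associated total variation, and consider

$$\min_{\mathbf m\in\mathcal M_+(\mathbb R;\mathbb R^v)}\ \tfrac12\|\Phi\mathbf m-X\|^2+\alpha|\mathbf m|_N.\tag{$\mathcal P_\alpha(X)$}$$

The sparse-group Beurling-Lasso uses $N_\beta=(1-\beta)\|\cdot\|_1+\beta\sqrt v\|\cdot\|_2$.

A *sparse measure* is a finite sum $\mathbf m=\sum_{s=1}^kC_s\delta_{\theta_s}$ with distinct positions $\Theta=(\theta_s)_s$ and nonzero weights $C_s\ge0$. Put $I_s=\operatorname{Supp}(C_s)$. For $D\in[1,\infty]$ and $r>1$, let $\mathcal S(v,D,r)$ be the set of sparse measures, with any $k$, such that

$$e^{2|\theta_s-\theta_{s'}|}\ge r\quad(s\ne s'),\qquad \max_{i\in I_s}C_{s,i}\le D\min_{i\in I_s}C_{s,i}.$$

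Thus $r$ bounds the ratio of decay rates from below, and $D$ bounds the dynamic range within a compartment.

**Definition 1.** Each property below is required to hold for some $\rho>0$, depending on $N$ and $\mathbf m$, and for all $0<\alpha\le\rho$ and all $X=\Phi\mathbf m+W$ with $\|W\|\le\rho\alpha$. At $\mathbf m$, the norm $N$ is:

- *support stable* if $(\mathcal P_\alpha(X))$ has a unique solution $\sum_{s=1}^k\hat C_s\delta_{\hat\theta_s}$, with exactly $k$ spikes and $\|\hat C-C\|+\|\hat\Theta-\Theta\|\le\alpha/\rho$;
- *pattern stable* if, in addition, $\operatorname{Supp}(\hat C_s)=I_s$ for all $s$;
- *pattern unstable* if no solution has the form $\sum_{s=1}^k\hat C_s\delta_{\hat\theta_s}$ with $\operatorname{Supp}(\hat C_s)=I_s$ for all $s$ and $\|\hat C-C\|+\|\hat\Theta-\Theta\|\le\rho$.

Pattern instability includes failure on noiseless data.

We recall the precertificate of [1], defined for $\beta\in(0,1]$. Let $Q_V$ be the element of $\mathcal H^v$ of least norm such that $\xi=\Phi^*Q_V$ satisfies

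$$\xi_i(\theta_s)=1-\beta+\beta\sqrt v\,\frac{C_{s,i}}{\|C_s\|_2}\quad(i\in I_s),\qquad\langle\xi'(\theta_s),C_s\rangle=0.$$

The function $\eta_V=\|(\xi-(1-\beta))_+\|_2^2/(\beta^2v)$ is *nondegenerate* if $\eta_V<1$ outside $\Theta$ and $\eta_V''<0$ on $\Theta$.

### 2.1 Main results

There is an absolute constant $\gamma>0$ for which the following three theorems hold in the model above.

**Theorem 1 (Number of spikes).** *If $\beta\in(0,1]$ and $r\ge1/(\gamma\beta^2)$, then $N_\beta$ is support stable at every $\mathbf m\in\mathcal S(v,\infty,r)$.*

**Theorem 2 (The sparse-group norm).** *Let $R=\min\{v^{1/2},(vD^2)^{1/3}\}$.*

*(i) If $r\ge R/\gamma$ and $\beta/(1-\beta)=\sqrt{R/v}$, then at every $\mathbf m\in\mathcal S(v,D,r)$ the precertificate $\eta_V$ is nondegenerate and $N_\beta$ is pattern stable.*

*(ii) If $r\le\gamma R$, there is a measure in $\mathcal S(v,D,r)$ with four spikes at which $N_\beta$ is pattern unstable for every $\beta\in[0,1]$, and $\sup\eta_V>1$ for every $\beta\in(0,1]$.*

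For the last theorem, define $\Lambda\ge2$ by $\Lambda^\Lambda=v^2$, so that $\Lambda\sim2\log v/\log\log v$ as $v\to\infty$. Let

$$E=\max_{j=1,2,\dots}\ \min\{D^{2j},v\}^{1/(j+1)}.$$

**Theorem 3 (All variation norms).**

*(i) If $r\ge\Lambda E/\gamma$, there is a norm, depending only on $v$ and $D$, that is pattern stable at every $\mathbf m\in\mathcal S(v,D,r)$.*

*(ii) If $r\le\gamma\max\{\Lambda,E\}$, every norm on $\mathbb R^v$ is pattern unstable at some two-spike measure in $\mathcal S(v,D,r)$. Moreover, this class contains a single measure at which all norms are pattern unstable.*

*(iii) Let $D<\infty$, $2\le q<\infty$ and $1/p+1/q=1$. If $r\ge\gamma^{-1}\max\{v^{2/q},qD^{2-4/q}\}$, then $\|\cdot\|_1+v^{1/q}\|\cdot\|_p$ is pattern stable at every $\mathbf m\in\mathcal S(v,D,r)$.*

The critical ratio $r$ for pattern stability on the whole class therefore has the following orders as $v\to\infty$.

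| Dynamic range $D$ | Best sparse-group norm | Best of all norms | Attained by |
|---|---|---|---|
| bounded | $v^{1/3}$ | $\log v/\log\log v$ | $q=\Lambda$ |
| $v^{1/(2j)}$, fixed integer $j\ge2$ | $v^{(j+1)/(3j)}$ | $v^{1/(j+1)}$ | $q=2j+2$ |
| at least $\sqrt v$ | $v^{1/2}$ | $v^{1/2}$ | $\beta\asymp v^{-1/4}$ |

*Remark 1.* The lower bounds concern the minimiser itself, and do not exclude recovering the zero pattern by a later thresholding step. Unlike [1], we do not track how the admissible noise level depends on the amplitudes.

### 2.2 Links to previous works

The closest works are [1] and its companion [2]. The latter observes numerically that a minimum separation is needed and that $\beta$ should depend on the sparsity of the weights. It also suggests that $\sup\eta_V>1$ should force instability. Lemma 1 confirms this for pattern stability. For support stability, Theorems 1 and 2(ii) refute it whenever $4/\gamma\le r\le\gamma\sqrt v$ and $\beta\ge1/2$.

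For scalar measures, support stability originates in [5]. Separation conditions for the normalised Laplace kernel are given in [7], and [8] treats Laplace models in which positive spikes need no separation. For several channels, separation conditions are known for noiseless recovery with the group norm [9] and for prediction with $(\ell_1,L^p)$ penalties [10]. Support stability of the group Beurling-Lasso under a nondegeneracy assumption is studied in [11]. These results do not address the zero pattern within the weights. We know of no earlier bound on the separation it requires, for the sparse-group norm or over all norms.

Lemmas 1 and 2 adapt the dual arguments of [5], and Lemma 3 follows the interpolation method of [6]. The dyadic iteration in the proof of Theorem 3(ii) is the blocking argument behind James's theorem on the non-distortion of $\ell_1$ [13]. Replacing $\ell_1$ by a nearby $\ell_p$ to gain convexity is familiar from mirror descent [14].

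## 3 Proofs of the theorems

### 3.1 Notations

Inequalities and absolute values of vectors are entrywise, and a scalar added to a vector is added to every entry. We write $\mathbf 1_I$ for the indicator vector of $I$, $\mathbf 1=\mathbf 1_{[v]}$, and $x_I$ for $x$ with its entries outside $I$ set to zero. A norm is *absolute* if it is invariant under sign changes of the entries, and it is then monotone in $|x|$. Except in Lemma 2, implied constants are absolute. "Small" means smaller than a suitable absolute constant.

Let $S_s=C_s/\|C_s\|_2$ and $P_s=S_sS_s^\top$. If the dynamic range is at most $D$, then $\|S_s\|_\infty S_{s,i}\le DS_{s,i}^2$. Summation and Riesz–Thorin interpolation give

$$\|P_s\|_{1\to1}=\|P_s\|_{\infty\to\infty}\le D,\qquad\|P_s\|_{q\to q}\le D^{1-2/q}\quad(q\ge2).\tag{1}$$

Since $K'=-K\tanh$ and $K''=K(1-2K^2)$, we have $K''(0)=-1$, $|K'|,|K''|\le K$ and $|K'''|\le5K$. Also,

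$$1-t^2/2\le K(t)\le1-t^2/3,\qquad|K'(t)|\ge|t|/3\qquad(|t|\le1).\tag{2}$$

Suppose that the positions are $\Delta$-separated and that $\kappa=e^{-\Delta}$ is small. Summing $K(t)\le2e^{-|t|}$ over the spikes gives, for $j\le3$ and $|t|\le1$,

$$\sum_{s'\ne s}|K^{(j)}(\theta_s+t-\theta_{s'})|\lesssim\kappa,\qquad \sum_s|K^{(j)}(\theta-\theta_s)|\lesssim1,\tag{3}$$

and

$$\sum_sK(\theta-\theta_s)\le K(1)+O(\sqrt\kappa)\le\tfrac34\qquad\text{if }\operatorname{dist}(\theta,\Theta)\ge1.\tag{4}$$

For distinct positions, the functions $\varphi(\theta_s)$ and $\varphi'(\theta_s)$ are linearly independent, being exponential polynomials.

**Outline of this section.** Section 3.2 gives a necessary condition for recovering the zero pattern, and Section 3.3 gives sufficient conditions for stability. Sections 3.4 and 3.5 prove the upper bounds. Sections 3.6 and 3.7 prove the lower bounds.

### 3.2 Duality

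For a seminorm $N$, let

$$\mathcal B_N=\{x:\langle x,c\rangle\le N(c)\text{ for all }c\ge0\},\qquad\mathcal K=\{Q:\Phi^*Q(\theta)\in\mathcal B_N\text{ for all }\theta\}.$$

Each function $\Phi^*Q$ is smooth and vanishes at infinity. Convergence of $Q$ implies uniform convergence of $\Phi^*Q$ and of each of its derivatives.

If $N$ is a norm, $(\mathcal P_\alpha(X))$ has a solution $\hat{\mathbf m}$ by weak-* compactness. Put $\hat Q=(X-\Phi\hat{\mathbf m})/\alpha$. Adding a small spike to $\hat{\mathbf m}$ shows that $\hat Q\in\mathcal K$, and rescaling $\hat{\mathbf m}$ shows that $\langle\hat Q,\Phi\hat{\mathbf m}\rangle=|\hat{\mathbf m}|_N$. Hence $\langle X/\alpha-\hat Q,Q-\hat Q\rangle\le0$ for all $Q\in\mathcal K$, so $\hat Q$ is the projection of $X/\alpha$ onto $\mathcal K$.

For a sparse measure and $\xi=\Phi^*Q$, these two optimality conditions read

$$\xi(\theta)\in\mathcal B_N\ \text{ for all }\theta,\qquad\langle\xi(\theta_s),C_s\rangle=N(C_s)\ \text{ for all }s.\tag{5}$$

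Varying $\theta$, and testing against $C_s\pm th$ for small $t$, we deduce that

$$\langle\xi'(\theta_s),C_s\rangle=0,\qquad|\langle\xi(\theta_s),h\rangle|\le N(h)\quad\text{if }\operatorname{Supp}(h)\subseteq I_s.\tag{6}$$

We will use $Q=\sum_s\varphi(\theta_s)a_s^\top+\varphi'(\theta_s)z_s^\top$, for which

$$\xi(\theta)=\sum_sa_sK(\theta-\theta_s)-z_sK'(\theta-\theta_s),\qquad a_s\in\mathbb R^v,\quad z_s\in\mathbb RC_s.\tag{7}$$

**Definition 2.** A seminorm $N$ *certifies* $\mathbf m$ if some $\xi$ of the form (7), with $\operatorname{Supp}(a_s)\subseteq I_s$ for all $s$, satisfies (5). We call $\xi$ a *certificate*.

Let $u$ list the positions and nonzero entries of $\mathbf m$, and write $F(u)=\Phi\mathbf m$. The differential $\Gamma=\mathrm dF(u)$ is injective, and its range consists of the $Q$ allowed in Definition 2. Its adjoint is

$$\Gamma^*Q=\big(\xi(\theta_s)_{I_s},\ \langle\xi'(\theta_s),C_s\rangle\big)_s.$$

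For $N_\beta$ with $\beta>0$, condition (5) forces $\Gamma^*Q=\Gamma^*Q_V$, and $Q_V$ lies in the range of $\Gamma$. Thus $N_\beta$ certifies $\mathbf m$ if and only if $\eta_V\le1$.

**Lemma 1.** *A norm that does not certify $\mathbf m$ is pattern unstable at $\mathbf m$.*

*Proof.* If $N$ is not pattern unstable, there are $\alpha_n\to0$, $\|W_n\|=o(\alpha_n)$, and solutions with the supports $I_s$ and parameters $u_n\to u$. Their dual solutions are

$$Q_n=\Gamma_nw_n+W_n/\alpha_n,\qquad w_n=\frac{u-u_n}{\alpha_n},\qquad\Gamma_n=\int_0^1\mathrm dF(u_n+t(u-u_n))\,\mathrm dt.$$

By (6), $\mathrm dF(u_n)^*Q_n$ is bounded. Since $\mathrm dF(u_n)^*\Gamma_n$ tends to the invertible matrix $\Gamma^*\Gamma$, the sequence $w_n$ is bounded. A subsequence of $Q_n$ therefore converges to an element of the range of $\Gamma$, and (5) passes to the limit. □

### 3.3 Support stability

Call an absolute norm $M$ *$\sigma$-admissible* if $M^2$ is strictly convex and differentiable, and

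$$M(x+y)^2\le M(x)^2+\langle\nabla M^2(x),y\rangle+\sigma M(y)^2\qquad\text{for all }x,y.\tag{8}$$

Necessarily $\sigma\ge1$. For $2\le q<\infty$, Hölder's inequality applied to the Hessian of $\|\cdot\|_q^2$ shows that $\|\cdot\|_q$ is $(q-1)$-admissible.

In this subsection and the next, $N=\lambda\|\cdot\|_1+M^*$, where $\lambda\ge0$ and $M^*$ is dual to a $\sigma$-admissible norm $M$. Then

$$\mathcal B_N=\{x:M((x-\lambda)_+)\le1\}.$$

Let $g_s$ be the unique vector with $M(g_s)=1$ and $\langle g_s,C_s\rangle=M^*(C_s)$, so that $\nabla M(g_s)=C_s/M^*(C_s)$. By uniqueness, $g_s\ge0$ and $\operatorname{Supp}(g_s)\subseteq I_s$. As $\partial_iM(x)=0$ when $x_i=0$, the support of $g_s$ is exactly $I_s$. Condition (5) gives $(\xi(\theta_s)-\lambda)_+=g_s$, and hence

$$\xi(\theta_s)\le\lambda+g_s\ \text{ with equality on }I_s,\qquad\langle\xi'(\theta_s),C_s\rangle=0.\tag{9}$$

Let $Q_\star$ be the element of least norm for which $\xi=\Phi^*Q_\star$ satisfies (9) for all $s$. These constraints are feasible by linear independence. Unlike those defining $Q_V$, they include inequalities outside $I_s$. Put

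$$\eta=M((\xi-\lambda)_+),\qquad J_s=\{i:\xi_i(\theta_s)\ge\lambda\}\supseteq I_s.$$

**Lemma 2.** *Suppose that $\eta<1$ outside $\Theta$ and that, for all $s$,*

$$\sigma M(\xi'(\theta_s)_{J_s})^2+\langle\xi''(\theta_s),C_s\rangle/M^*(C_s)<0.\tag{10}$$

*Then $N$ is support stable at $\mathbf m$. If $J_s=I_s$ for all $s$, it is pattern stable.*

*Proof.* **Convergence of the dual solution.** We have $Q_\star\in\mathcal K$, and $Q_\star$ maximises $\langle\Phi\mathbf m,\cdot\rangle$ on $\mathcal K$, with value $|\mathbf m|_N$. When $W=0$, $\hat Q$ maximises $\langle\Phi\mathbf m,Q\rangle-\frac\alpha2\|Q\|^2$ on $\mathcal K$. Hence $\|\hat Q\|\le\|Q_\star\|$, and $\langle\Phi\mathbf m,\hat Q\rangle\to|\mathbf m|_N$ as $\alpha\to0$.

Every weak cluster point satisfies (5), hence (9), and so equals $Q_\star$. The norm bound makes the convergence strong. Projections are nonexpansive, so for general $W$,

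$$\|\hat Q-Q_\star\|\le o(1)+\|W\|/\alpha.$$

**Saturation points.** Define $\hat\xi,\hat\eta$ from $\hat Q$. Choose disjoint compact intervals $T_s$ around $\theta_s$ on which $\xi_i<\lambda$ for $i\notin J_s$. As $\hat Q\to Q_\star$, these inequalities persist for $\hat\xi$, and the points where $\hat\eta=1$ approach $\Theta$. We claim that each $T_s$ eventually contains at most one such point.

Otherwise, along a sequence, there are two distinct such points $t_1,t_2\to\theta_s$. Set

$$g=(\hat\xi(t_1)-\lambda)_+,\qquad c=\nabla M(g),\qquad y=(\hat\xi(t_2)-\hat\xi(t_1))_{J_s}.$$

The vector $c$ is nonnegative, is supported in $J_s$, and tends to $C_s/M^*(C_s)$. It satisfies $\langle\hat\xi(t_1),c\rangle=N(c)$, so $\langle\hat\xi'(t_1),c\rangle=0$. Since $(\hat\xi(t_2)-\lambda)_+\le|g+y|$, inequality (8) gives

$$0\le2\langle c,y\rangle+\sigma M(y)^2.$$

Dividing by $(t_2-t_1)^2$ and passing to the limit contradicts (10).

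**The primal solution.** For nonzero $c\ge0$, the equality $\langle\hat\xi(\theta),c\rangle=N(c)$ requires $\hat\eta(\theta)=1$ and $\hat\xi_i(\theta)\ge\lambda$ on $\operatorname{Supp}(c)$. For sufficiently small $\rho$, every solution is therefore of the form $\sum_s\hat C_s\delta_{\hat\theta_s}$, with $\hat\theta_s\in T_s$ and $\operatorname{Supp}(\hat C_s)\subseteq J_s$. All solutions share $\hat Q$, so linear independence gives uniqueness.

Finally, $\|\Phi\hat{\mathbf m}-\Phi\mathbf m\|=\|W-\alpha\hat Q\|=O(\alpha)$. Compactness of the $T_s$ and linear independence show that $\hat C$ is bounded and that $(\hat C,\hat\Theta)\to(C,\Theta)$, uniformly in $W$. In particular, $I_s\subseteq\operatorname{Supp}(\hat C_s)$ for small $\alpha$. The map $(C,\Theta)\mapsto\Phi\mathbf m$ has injective differential, so the error is $O(\alpha)$. □

### 3.4 Precertificates

For $\xi$ of the form (7), define the contribution $e_s$ of the other spikes by

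$$\xi(\theta_s+t)=a_sK(t)-z_sK'(t)+e_s(t).$$

Then $\xi(\theta_s)=a_s+e_s(0)$ and $\xi'(\theta_s)=z_s+e_s'(0)$.

By the Karush–Kuhn–Tucker conditions, $\Phi^*Q_\star$ has the form (7). For $i\notin I_s$, they also give either $a_{s,i}=0$ or $0>a_{s,i}=\lambda-e_{s,i}(0)$. Writing $p_s=\lambda\mathbf 1_{I_s}+g_s$, we obtain

$$|a_s-p_s|\le|e_s(0)|,\qquad z_s=-P_se_s'(0).\tag{11}$$

**Lemma 3.** *Let $\xi$ satisfy (7) and (11) for some vectors $p_s$. Suppose that, in an absolute norm, $\|p_s\|\le\omega$ and $\|P_sx\|\le B\|x\|$ for all $s,x$. If $\kappa B$ is small, then for $|t|\le1$ and $\theta\in\mathbb R$:*

*(a) $\|e_s(t)\|+\|e_s'(t)\|\lesssim\kappa\omega$, and $\xi'(\theta_s)=(\mathrm{Id}-P_s)e_s'(0)$;*

*(b) $\|a_s-p_s\|+\|z_s\|+\|\xi(\theta)-\sum_{s'}p_{s'}K(\theta-\theta_{s'})\|\lesssim\kappa B\omega$;*

*(c) $\xi(\theta_s+t)=K(t)\xi(\theta_s)+t\xi'(\theta_s)+h_s(t)$, with $\|h_s(t)\|\lesssim\kappa B\omega t^2$.*

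*Proof.* Let $\Omega=\max_s(\|a_s\|+\|z_s\|)$. By (3), $\|e_s^{(j)}(t)\|\lesssim\kappa\Omega$ for $j\le2$. Since $B\ge1$, (11) gives $\Omega\le\omega+O(\kappa B\Omega)$, so $\Omega\le2\omega$. This proves (a) and (b). For (c), the function

$$h_s(t)=-z_sK'(t)+e_s(t)-K(t)e_s(0)-t\xi'(\theta_s)$$

satisfies $h_s(0)=h_s'(0)=0$ and $\|h_s''\|\lesssim\kappa B\omega$. □

**Proposition 1.** *Let $\omega=1+\lambda M(\mathbf 1)$, and suppose that $M(P_sx)\le BM(x)$ for all $s,x$. If $\varepsilon=\sqrt\sigma\,\kappa B\omega$ is small, then $\eta<1$ outside $\Theta$ and (10) holds. If, in addition, $\lambda=1$, $\|\cdot\|_\infty\le AM$ and $\kappa(1+A)$ is small, then $J_s=I_s$ for all $s$.*

*Proof.* Apply Lemma 3 in the norm $M$. If $\operatorname{dist}(\theta,\Theta)\ge1$, then (b), (4) and $p_s\le\lambda+g_s$ give $\eta(\theta)\le3/4+O(\varepsilon)$.

For $|t|\le1$, (c) and (9) give

$$\xi(\theta_s+t)-\lambda\le K(t)g_s+t\xi'(\theta_s)+h_s(t).$$

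The vector $\xi'(\theta_s)$ is orthogonal to $\nabla M(g_s)$, and $\sigma M(\xi'(\theta_s))^2\lesssim\varepsilon^2$. Therefore (8) and (2) yield

$$\eta(\theta_s+t)\le\big(K(t)^2+O(\varepsilon^2t^2)\big)^{1/2}+O(\varepsilon t^2)\le1-t^2/4.$$

By (c), $M(\xi''(\theta_s)+\xi(\theta_s))\lesssim\varepsilon$. As $\langle\xi(\theta_s),C_s\rangle\ge M^*(C_s)$, the left side of (10) is at most $-1+O(\varepsilon)$.

Under the additional assumptions, (b) gives $\|a_s\|_\infty+\|z_s\|_\infty\lesssim1+A$. For $i\notin I_s$ we have $a_{s,i}\le0$, so $\xi_i(\theta_s)\le e_{s,i}(0)=O(\kappa(1+A))<1$. □

### 3.5 The upper bounds

Throughout this subsection, $\kappa=r^{-1/2}$.

*Proof of Theorem 1.* Apply Proposition 1 and Lemma 2 with $\lambda=1-\beta$ and $M=\|\cdot\|_2/(\beta\sqrt v)$. Here $\sigma=B=1$ and $\omega=1/\beta$. □

*Proof of Theorem 2(i).* Rescale the norm to $\|\cdot\|_1+\mu\|\cdot\|_2$, where $\mu=\sqrt R$. Thus $\lambda=\sigma=1$ and $M=\|\cdot\|_2/\mu$. If $J_s=I_s$ for all $s$, then $Q_\star=Q_V$, $\eta_V=\eta^2$, and the left side of (10) is $\eta_V''(\theta_s)/2$. It is therefore enough to check all the conditions of Lemma 2.

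If $D\ge v^{1/4}$, then $\mu=v^{1/4}$, and Proposition 1 applies with $B=1$, $A=\mu$ and $\omega=1+\mu$.

Suppose now that $D<v^{1/4}$. Then $\mu^3=D\sqrt v$, $D\le\mu$, and $\varepsilon=\kappa\mu$ is small. By linearity, $\Phi^*Q_V=\xi^1+\mu\xi^2$, where $\xi^1$ and $\xi^2$ interpolate $\mathbf 1_{I_s}$ and $S_s$ on $I_s$. Both satisfy (7) and (11) for these targets. Apply Lemma 3 to $\xi^1$ in $\ell_\infty$ with $B=D$, and to $\xi^2$ in $\ell_2$ with $B=1$. In both cases $\omega=1$.

For $i\notin I_s$ and $|t|\le1$, part (a) gives $|[\Phi^*Q_V]_i(\theta_s+t)|\lesssim\varepsilon$. Thus $Q_V$ satisfies (9), so $Q_V=Q_\star$ and $J_s=I_s$. At distance at least $1$ from $\Theta$, (b) and (4) give $\xi^1\le1$, and hence $\eta\le\|\xi^2\|_2<1$.

It remains to consider $\theta_s+t$ with $|t|\le1$. Let $c\ge0$ be supported in $I_s$, with $\|c\|_2=1$, and put $w=c-P_sc$. We claim that

$$\|w\|_1\le3D\|c\|_1\|w\|_2.\tag{12}$$

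If $\langle c,S_s\rangle\ge1/2$, then $\|S_s\|_\infty\le D/\sqrt{|I_s|}$ implies $\sqrt{|I_s|}\le2D\|c\|_1$, and (12) follows from Cauchy–Schwarz. Otherwise $\|w\|_2>2/3$, while (1) gives $\|w\|_1\le2D\|c\|_1$. This proves the claim.

Multiplying (12) by $\|w\|_1\le\sqrt v\|w\|_2$ gives $\|w\|_1^2\le3\mu^3\|c\|_1\|w\|_2^2$. By (a), (c) and (2),

$$\begin{aligned}\langle\xi^1(\theta_s+t)-1,c\rangle&\le-\tfrac14t^2\|c\|_1+O(\kappa|t|\|w\|_1)\\&\le O\big(\kappa^2\|w\|_1^2/\|c\|_1\big)\le O(\varepsilon^2)\,\mu\|w\|_2^2.\end{aligned}$$

Since $\langle S_s,c\rangle\le1-\|w\|_2^2/2$, we also have

$$\langle\xi^2(\theta_s+t),c\rangle\le1-\tfrac13t^2-\tfrac14\|w\|_2^2+O(\kappa)\big(|t|\|w\|_2+t^2\big).$$

Together these give $\langle\xi(\theta_s+t)-1,c\rangle\le\mu(1-t^2/4)$. Taking the supremum over $c$ yields $\eta(\theta_s+t)\le1-t^2/4$. This also implies $\eta_V''(\theta_s)<0$. □

*Proof of Theorem 3(iii).* Apply Proposition 1 and Lemma 2 with $\lambda=1$ and $M=v^{-1/q}\|\cdot\|_q$. Here $\sigma=q-1$, $\omega=2$, $A=v^{1/q}$ and, by (1), $B=D^{1-2/q}$. □

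*Proof of Theorem 3(i).* If $D\ge\sqrt v$, then $E=\sqrt v$ and Theorem 2(i) applies. Otherwise let $\tau=2\sqrt E$, and choose an integer $\ell\ge1$ with $\tau^\ell\ge\sqrt v$. Define

$$M_j(x)^2=\tau^{2j}\left(\frac{\|x\|_\Lambda^2}{\Lambda D^{2j}}+\frac{\|x\|_2^2}{v}\right)\quad(0\le j<\ell),\qquad M_\ell(x)^2=\tau^{2\ell}\frac{\|x\|_2^2}{v},$$

and

$$M(x)^2=\min\Big\{\sum_{j=0}^\ell M_j(x_j)^2:\ \sum_{j=0}^\ell x_j=x\Big\}.$$

We take $N=\|\cdot\|_1+M^*$ and bound the four constants in Proposition 1.

**Smoothness.** Each $M_j$ is $(\Lambda-1)$-admissible. The norm $M$ is absolute, and $M^2$ is strictly convex. At an optimal decomposition of $x$, the gradients $\nabla M_j^2(x_j)$ have a common value $\zeta$. Summing (8) over optimal decompositions of $x$ and $y$ gives

$$M(x+y)^2\le M(x)^2+\langle\zeta,y\rangle+(\Lambda-1)M(y)^2.$$

With convexity, this shows that $M^2$ is differentiable and that $M$ is $(\Lambda-1)$-admissible.

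**The constant vector.** We have $M(\mathbf 1)^2\le M_0(\mathbf 1)^2=2$, so $\omega\le3$.

**Projections.** By (1), $M_{j+1}(P_sx)\le\tau M_j(x)$ for $j<\ell$, and $M_\ell(P_sx)\le M_\ell(x)$. Moving each term of an optimal decomposition up one level, except the last, shows that we may take $B=\tau+1\le3\sqrt E$.

**The supremum norm.** For $j<\ell$, the definition of $E$ gives

$$\|x\|_\infty\le\sqrt\Lambda\,\min\{D^j,\sqrt v\}\,\tau^{-j}M_j(x)\le2^{-j}\sqrt{\Lambda E}\,M_j(x).$$

Also $\|x\|_\infty\le M_\ell(x)$. Summing over an optimal decomposition, we may take $A=3\sqrt{\Lambda E}$.

Proposition 1 and Lemma 2 now apply whenever $\kappa\sqrt{\Lambda E}$ is small. □

### 3.6 Two-spike obstructions

We first show how to combine several obstructions in one measure.

**Lemma 4.** *Let $\mathcal N$ be either the set of all nonzero seminorms, or the set of norms $\lambda\|\cdot\|_1+\mu\|\cdot\|_2$ with $\lambda,\mu\ge0$. Suppose that no member of $\mathcal N$ certifies all of the sparse measures $\mathbf m^1,\dots,\mathbf m^n$. Translate $\mathbf m^l$ by $lT$, and let $\mathbf m_T$ be the sum of the translates. For all large $T$, no member of $\mathcal N$ certifies $\mathbf m_T$.*

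*Proof.* Suppose that $N_T\in\mathcal N$ has a certificate $\xi_T$ for $\mathbf m_T$ along a sequence $T\to\infty$. Normalise so that $\max_iN_T(\mathbf 1_{\{i\}})=1$. Then $N_T\le\|\cdot\|_1$, and a subsequence converges locally uniformly to some $N\in\mathcal N$.

Write $\xi_T=\Phi^*\Gamma_Tw_T$, where $\Gamma_T$ is the differential associated with $\mathbf m_T$. By (6), $\Gamma_T^*\Gamma_Tw_T$ is bounded. The matrices $\Gamma_T^*\Gamma_T$ converge to an invertible block diagonal matrix, so a further subsequence of $w_T$ converges. For each $l$, the pointwise limit of $\xi_T(\cdot+lT)$ is then a certificate for $N$ and $\mathbf m^l$. This is a contradiction. □

From now on, set $\kappa=e^{-\Delta}=1/(200\sqrt r)$. The numbers $K_0=K(\Delta)$, $K_1=-K'(\Delta)$ and $K_2=K''(\Delta)$ satisfy

$$K_0,K_1\ge\kappa,\qquad K_0,K_1,|K_2|\le1/100.$$

The examples of Section 1.1 are

$$\begin{aligned}\mathbf m_{i,Z}&=\mathbf 1_{\{i\}}\delta_0+\mathbf 1_Z\delta_\Delta,&&i\notin Z,\\ \mathbf m_{Y,Z}&=(d\mathbf 1_Y+\mathbf 1_Z)\delta_0+\mathbf 1_Z\delta_\Delta,&&Y\cap Z=\emptyset,\quad|Z|=d^2|Y|.\end{aligned}\tag{13}$$

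Here $Y,Z\subseteq[v]$ are nonempty and $d$ is an integer with $1\le d\le D$. All these measures belong to $\mathcal S(v,D,r)$.

**Lemma 5.** *Let $N$ be a permutation-invariant seminorm, and put $\psi(n)=N(\mathbf 1_{[n]})/n$.*

*(a) If $N$ certifies $\mathbf m_{i,Z}$, then $N(\mathbf 1_Z+t\mathbf 1_{\{i\}})\ge N(\mathbf 1_Z)+t\kappa\psi(1)$ for $t\ge0$.*

*(b) If $N$ certifies $\mathbf m_{Y,Z}$ and $|Y|=n$, there is a certificate whose entries in $Y$ all equal one function $\xi_Y$, and*

$$\psi(n)\ge\xi_Y(0)K(t)+\tfrac13\kappa d\,\psi(nd^2)|K'(t)|\qquad(t\ge0).\tag{14}$$

*Moreover, $\kappa d\,\psi(nd^2)\le18\psi(n)$.*

*(c) If in (b) we have $d=1$, then $\psi(2n)\le(1-\kappa^2/234)\psi(n)$.*

*Proof.* (a) The $i$th entry of a certificate is a combination of $K$ and $K'$, with value $\psi(1)$ and zero derivative at $0$. It therefore equals $\psi(1)K$. Test $\xi(\Delta)\in\mathcal B_N$ against $\mathbf 1_Z+t\mathbf 1_{\{i\}}$.

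(b) Average a certificate over the permutations that preserve $Y$ and $Z$. The result is a certificate whose entries in $Y$ and $Z$ are, for some scalars $x,y,a,b,z$,

$$\begin{aligned}\xi_Y(\theta)&=xK(\theta)-dbK'(\theta),\\ \xi_Z(\theta)&=yK(\theta)-bK'(\theta)+aK(\theta-\Delta)-zK'(\theta-\Delta).\end{aligned}$$

Write $\psi_Z=\psi(nd^2)$. By (5) and (6),

$$\xi_Y\le\psi(n),\qquad\xi_Z\le\psi_Z,\qquad|x|\le\psi(n),\qquad|\xi_Z(0)|\le\psi_Z.$$

The derivative condition at $0$ reads $nd^2b+nd^2\xi_Z'(0)=0$, so $\xi_Z'(0)=-b$. At the second spike, $\xi_Z(\Delta)=\psi_Z$ and $\xi_Z'(\Delta)=0$. Consequently,

$$\begin{aligned}y&=\xi_Z(0)-K_0a+K_1z,&\qquad2b&=-K_1a+K_2z,\\ a&=\psi_Z-K_0y-K_1b,&z&=K_1y+K_2b.\end{aligned}$$

The largest of $|y|,|a|,|b|,|z|$ is thus at most $\psi_Z/0.98\le1.03\psi_Z$. It follows that $a-K_2y\ge0.96\psi_Z$, and

$$-b=\frac{K_1(a-K_2y)}{2-K_2^2}\ge\frac{\kappa\psi_Z}{3}.\tag{15}$$

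Now (14) follows from $\xi_Y(-t)\le\psi(n)$. Taking $t=1$, and using (2) and $|x|\le\psi(n)$, proves the last assertion of (b).

(c) If $\psi(n)=0$, the claim follows from the triangle inequality. Otherwise, the coefficient bounds give $|\xi_Y''|,|\xi_Z''|\le13\psi(n)$. Both functions have slope of modulus $|b|$ at $0$. By Taylor's formula, the supremum of each exceeds its value at $0$ by at least $b^2/(26\psi(n))$. Condition (5) gives $\xi_Y(0)+\xi_Z(0)=2\psi(2n)$. Hence

$$\psi(n)\ge\psi(2n)+\frac{b^2}{26\psi(n)},$$

and (15) finishes the proof. □

### 3.7 The lower bounds

*Proof of Theorem 2(ii).* Consider $\mathbf m_{1,\{2\}}$ and a measure $\mathbf m_{Y,Z}$ with

$$d=\big\lfloor\min\{D,1/\kappa,\sqrt{v/2}\}\big\rfloor,\qquad|Y|=n=\lfloor v/(2d^2)\rfloor\ge v/(4d^2).$$

Suppose that $N=\lambda\|\cdot\|_1+\mu\|\cdot\|_2$ certifies both. Letting $t\to0$ in Lemma 5(a) gives $\lambda\ge\kappa(\lambda+\mu)$. We may therefore normalise so that $\lambda=1$, and then $\mu\le1/\kappa$.

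For the second measure, $\xi(0)$ agrees on $Y\cup Z$ with the partial derivatives of $N$ at $d\mathbf 1_Y+\mathbf 1_Z$. Thus $\xi_Y(0)\ge1$. Also $\psi(nd^2)\ge1$ and $\psi(n)=1+\mu/\sqrt n$. Taking $t=\kappa d/9$ in (14) and using (2), we obtain

$$\frac{\mu}{\sqrt n}\ge\frac{\kappa^2d^2}{162},\qquad\text{and so}\qquad\kappa^3d\sqrt v\le324.$$

According to which term defines $d$, this gives $\kappa^{-2}\gtrsim(vD^2)^{1/3}$, $\kappa^{-2}\gtrsim v^{1/2}$ or $\kappa^{-2}\gtrsim v^{2/3}$. In each case $r\gtrsim R$.

If $r\le\gamma R$ with $\gamma$ small, no such norm certifies both measures. Lemma 4 produces a four-spike measure in $\mathcal S(v,D,r)$ that no $N_\beta$ certifies. Lemma 1 and the observation preceding it give the two conclusions. □

*Proof of Theorem 3(ii).* Suppose that a nonzero seminorm certifies every measure in the finite family (13). This family is invariant under permutations of the voxels, and a sum of certificates is a certificate for the sum of the seminorms. By averaging over permutations and rescaling, we may assume that the seminorm is permutation invariant and that $\psi(1)=1$.

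Lemma 5(a) with $t=1$ gives, by induction,

$$\psi(n)\ge\kappa\qquad(1\le n\le v).\tag{16}$$

**The bound involving $\Lambda$.** Apply Lemma 5(c) with $n=1,2,\dots,2^{l-1}$, where $l=\lfloor\log_2v\rfloor$. Together with (16), this gives $\kappa\le\exp(-\kappa^2l/234)$. Hence

$$\kappa^{-2}\log\kappa^{-2}\gtrsim\log v=\tfrac12\Lambda\log\Lambda,$$

which implies $\kappa^{-2}\gtrsim\Lambda$.

**The bound involving $E$.** Fix $j\ge1$, and take

$$d=\big\lfloor\min\{D,(v/2)^{1/(2j)}\}\big\rfloor\ge\tfrac13\min\{D,v^{1/(2j)}\}.$$

Since $2d^{2j}\le v$, Lemma 5(b) applies with $n=1,d^2,\dots,d^{2j-2}$. Together with (16), it gives

$$\kappa\le\psi(d^{2j})\le\left(\frac{18}{\kappa d}\right)^j.$$

Thus $\kappa^{-2}\ge54^{-2}\min\{D^{2j},v\}^{1/(j+1)}$. Maximising over $j$ gives $\kappa^{-2}\gtrsim E$.

We have shown that $r\gtrsim\max\{\Lambda,E\}$. If instead $r\le\gamma\max\{\Lambda,E\}$ with $\gamma$ small, every nonzero seminorm fails to certify some measure in (13). Lemma 1 proves the first assertion, and Lemmas 4 and 1 prove the second. □

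*Remark 2 (Finitely many sampling times).* Each measure constructed through Lemma 4 remains a counterexample under sufficiently fine sampling. To see this, take a sequence of finite quadratures whose kernels, with their derivatives of order at most one in each variable, converge pointwise to those of $K(\theta-\theta')$. The Gram matrices $\Gamma^*\Gamma$ converge. If the sampled models had certificates along a subsequence, the compactness argument of Lemma 4 would give a certificate in the continuous model. The lower bounds therefore also apply in the finite-dimensional setting of [1].

## 4 Conclusion

For normalised exponentials in $L^2(0,\infty)$ and small noise, the sparse-group Beurling-Lasso with $\beta\ge1/2$ counts compartments at a separation independent of the number of voxels. Recovering their zero patterns in the worst case requires a growing separation, whichever variation norm is used. The sparse-group norm is optimal up to a constant for unrestricted weights. For bounded dynamic range, an $\ell_1+\ell_p$ norm reduces the required ratio of decay rates from order $v^{1/3}$ to the optimal order $\log v/\log\log v$. For other dynamic ranges, our bounds over all norms differ by a factor of order at most $\log v/\log\log v$, and closing this gap remains open.
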